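# A Sharp Stability Threshold for Constant-Round K-Median Clustering under Center Proximity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much stability a parallel algorithm needs in order to find the clusters of an optimal $k$-median solution. We consider general metrics, a fixed number of large clusters, and instances with $\alpha$-center proximity and $\gamma$-center density. The task is to output a short list of sets that includes every optimal cluster. Voevodski (2021) solves it with a small sample when $\alpha\ge 3+2\gamma$. We show that the exact threshold is the smaller of $3$ and the root $\alpha>1$ of $\alpha(\alpha-1)^2=2\gamma(\alpha^2+1)$. Above the threshold two rounds suffice, and each machine sends a number of points that is independent of the data size $n$. Below it, for every fixed $R$, an $R$-round algorithm needs communication or list size $\Omega(n^{1/(R+1)})$. The lower bound is unconditional, and holds already for two clusters on three machines. For $\alpha>2$ we show that the exponent has the right order in $R$.

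## 1 Introduction

Stability assumptions make $k$-median clustering tractable on a single machine. Suppose that every point is more than $\alpha$ times closer to its own optimal center than to any other, a property called *$\alpha$-center proximity*. For $\alpha\ge2$ the optimal clustering can then be computed in polynomial time (Angelidakis et al., 2017). However, this algorithm looks at all pairwise distances, which is impractical when the data is spread over many machines.

Voevodski (2021) gives a parallel algorithm for instances with large clusters. It broadcasts a small sample, attaches each point to its nearest sampled point, and builds a tree over the resulting cells. The analysis assumes *$\gamma$-center density*: a constant fraction of each cluster lies within $\gamma$ times the cluster radius of its center. If $\alpha\ge3+2\gamma$, then every optimal cluster is a node of the tree, and the approximation guarantee is derived from this fact. The result is stated for perturbation-resilient instances, but its proof uses resilience only through center proximity. The paper ends by suggesting that a parallel algorithm might handle smaller $\alpha$, as sequential algorithms do.

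Here we determine how far $\alpha$ can be lowered under center proximity and center density. The bound $3+2\gamma$ can be improved for every $\gamma$. But for $\gamma\ge3/5$ it cannot be brought below $3$, and for $\gamma>1/5$ it cannot be brought down to the sequential bound of $2$.

### 1.1 Our Results

For $\alpha>1$ and $0<\gamma<1$, define

$$g(\alpha)=\frac{\alpha(\alpha-1)^2}{2(\alpha^2+1)},\qquad \alpha^*(\gamma)=\min\{3,\;g^{-1}(\gamma)\}.$$

The function $g$ increases from $0$ to infinity, with $g(2)=1/5$ and $g(3)=3/5$. For example, $\alpha^*(0.29)\approx2.25$, whereas $3+2\gamma=3.58$ at this density.

We ask the algorithm only for a list of sets that includes all optimal clusters. Exact recovery is a special case, and so is computing a tree that has the clusters among its nodes. For fixed $k$ and clusters of size $\Omega(n/k)$, we prove the following.

- If $\alpha<\alpha^*(\gamma)$, then for every fixed $R$, an $R$-round algorithm needs communication or list size $\Omega(n^{1/(R+1)})$ (Theorem 3.1). This is our main result. It allows randomization, arbitrary messages and unlimited local computation.
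- If $\alpha>\alpha^*(\gamma)$, then two rounds suffice, with a constant number of points sent per machine and a list of constant size (Theorem 4.1).
- If $\alpha>2$, then $O(k/\epsilon)$ rounds suffice, with roughly $n^\epsilon$ points sent per machine and a list of constant size (Theorem 4.2).

Thus for $2<\alpha<\alpha^*(\gamma)$, with three machines and points described by $O(\log n)$ bits, the complexity of $R$ rounds is $n^{\Theta(1/R)}$ for all sufficiently large constants $R$.

The lower bound concerns recovering clusters under center proximity. We do not claim it under full perturbation resilience, or for approximating the objective value. Our algorithms serve to show that the lower bound is tight, and their constants grow very quickly with $k$.

### 1.2 Related Work

Perturbation resilience is due to Bilu and Linial (2012). Awasthi et al. (2012) show that it implies center proximity, and use this to solve instances with $\alpha\ge3$. Balcan and Liang (2012) lower the requirement to $1+\sqrt2$, and Angelidakis et al. (2017) lower it to $2$. Ben-David and Reyzin (2014) prove NP-hardness under center proximity for $\alpha<2$. That result needs $k$ to grow, and it does not separate parallel from sequential algorithms.

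The closest work is Voevodski (2021), from which we take the density assumption and the use of sampled points near the centers. Voevodski (2024) also treats $k$-medoids and $k$-means. For stable Euclidean instances, Agarwal et al. (2020) give near-linear time algorithms in fixed dimension, and Cohen-Addad et al. (2022) give a massively parallel algorithm for $k$-means.

Chen et al. (2016) prove that clustering on $m$ machines needs $\Omega(mk)$ bits of point-to-point communication. Awasthi et al. (2019) show that this persists for arbitrarily stable instances with balanced clusters. These bounds do not grow with $n$, and they do not depend on $\alpha$ or on the number of rounds.

Our lower bound is a reduction from the multiparty pointer jumping problem of Viola and Wigderson (2009). The algorithm of Theorem 4.2 follows the idea of repeatedly sampling and removing satisfied constraints, which is familiar from Clarkson (1995). Its sampling step is the Occam argument of Blumer et al. (1987). Assadi et al. (2019) obtain a trade-off of the same shape for low-dimensional linear programming.

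## 2 Preliminaries

The data set $X$ consists of $n$ points from a finite metric space $(V,d)$. A $k$-median solution chooses $k\ge2$ centers from $X$, and pays the distance from each point of $X$ to its nearest center. We assume that the optimal clustering $C_1,\dots,C_k$ is unique. We write $c_i$ for the center of $C_i$, and $r_i=\max_{x\in C_i}d(x,c_i)$ for its radius.

**Definition 2.1.** *A tuple $z\in V^k$* assigns *$x$ to $i$ if $d(x,z_j)>\alpha\, d(x,z_i)$ for all $j\ne i$. For $\alpha>1$ and $\beta,\gamma\in(0,1)$, we call $X$ an $(\alpha,\gamma,\beta)$-instance if the following hold for each $i$.*

1. *(Center proximity) The tuple $(c_1,\dots,c_k)$ assigns every point of $C_i$ to $i$.*
2. *(Center density) At least $\beta|C_i|$ points of $X$ are within distance $\gamma r_i$ of $c_i$.*
3. *(Large clusters) $|C_i|\ge\beta n/k$.*

We use two standard consequences of center proximity (see Awasthi et al. (2012)). Throughout, $\kappa=(\alpha+1)/(\alpha-1)$.

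**Proposition 2.2.** *If $z$ assigns $x$ to $i$ and $y$ to $j\neq i$, then $d(x,y)>(\alpha-1)\max\{d(x,z_i),d(y,z_j)\}$.*

*Proof.* By symmetry suppose $d(x,z_i)\ge d(y,z_j)$. Then $d(x,y)\ge d(x,z_j)-d(y,z_j)>(\alpha-1)d(x,z_i)$. ∎

**Proposition 2.3.** *Assume center proximity, and let $D=d(c_i,c_j)$ for $i\ne j$. Then $r_i\le D/(\alpha-1)$. All distances within $C_i\cup C_j$ are at most $\kappa D$, and all distances between $C_i$ and $C_j$ are at least $D/\kappa$.*

*Proof.* For $x\in C_i$ we have $\alpha d(x,c_i)<d(x,c_i)+D$. This gives the first claim, and the triangle inequality gives the second. For $y\in C_j$, Proposition 2.2 gives $D\le d(c_i,x)+d(x,y)+d(y,c_j)\le\kappa\, d(x,y)$. ∎

We next describe the model. The parameters and the space $(V,d)$ are public, and a point of $V$ is named by $b$ bits. The set $X$ is partitioned among $m$ machines. In each *round*, every machine posts a message that all others can read. The message may depend on the machine's points, on earlier rounds, and on shared randomness. The *cost* is the worst-case total number of posted bits.

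**Definition 2.4.** *An algorithm with* list size *$L$ outputs sets $Y_1,\dots,Y_L\subseteq X$ as follows: after the last round, each machine decides, at no cost, which of its own points belong to each set. The algorithm* succeeds *if every optimal cluster is one of these sets.*

One round of cost $O(mtb)$ suffices to draw $t$ independent uniform points from any subset of $X$ whose members the machines can recognize. Each machine posts its count and $t$ local samples, and each draw picks a machine with probability proportional to its count. In these terms, Lemma 3.4 of Voevodski (2021) gives a one-round algorithm for $\alpha\ge3+2\gamma$. It has $t=O(k\log\frac k\delta)$, list size $2t-1$, and failure probability at most $\delta$.

Finally, we state the *tree pointer jumping* problem. Take a complete $q$-ary tree whose internal nodes form levels $1,\dots,h$, with the root at level $1$. Each internal node holds a pointer to one of its children, and each leaf holds a bit. Following the pointers from the root leads to a leaf $\ell^*$. There are $h+1$ players with shared randomness. Player $j\le h$ sees the whole input except the pointers at level $j$, and player $h+1$ sees the whole input except the bits. The players each broadcast one message, in order, and the last must announce the bit of $\ell^*$.

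**Theorem 2.5** (Viola and Wigderson, 2009). *For every fixed $h$, a protocol for tree pointer jumping that is correct with probability at least $2/3$ communicates $\Omega(q)$ bits.*

## 3 Limits of Large Scale K-Median Clustering

To motivate the construction, observe that a machine can label its points as soon as it knows the centers. We therefore hide each center among many decoys. We also create many test points, exactly one of which belongs to the second cluster. To obtain center density we need a far point in each cluster, so that the radius is large. This point could itself expose the exceptional test point, so we hide it too. The centers, the far points and the exceptional test point will be held by three different machines, and all will be indexed by the unknown leaf $\ell^*$.

### 3.1 Construction Description

**Parameters.** Let $A=\alpha^*(\gamma)\in(1,3]$, and set

$$\sigma=\frac{A-1}2,\qquad \rho=\min\{1,2\sigma\},\qquad r=\frac1\sigma+\frac{2\sigma}A.$$

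Direct calculation gives

$$\sigma\le\rho\le1\le\frac1\sigma<r,\qquad \frac{2\sigma}{A}<\rho\le2\sigma,\qquad Ar=\frac1\sigma+2+2\sigma,\qquad \frac\sigma r=g(A)\le\gamma. \tag{1}$$

Take the $q$-ary tree with $h=3R+1$ internal levels. Color the levels cyclically $\mathsf T,\mathsf F,\mathsf H,\mathsf T,\dots$, starting at the root. For distinct leaves, let $\mathrm{col}(\ell,\ell')$ be the color of their lowest common ancestor. A pair of equal leaves has no color.

**The metric space.** For each leaf $\ell$ there is a *test point* $x_\ell$. For each *side* $i\in\{1,\dots,k\}$ and each leaf $\ell$ there is a *far point* $f_{\ell,i}$ and a *hub* $p_{\ell,i}$. Each side also has $M$ *core points*. These points form $V$, and we join them by the following edges.

| Edge | Present when | Length |
|---|---|---|
| core point of side $i$ to $p_{\ell,i}$ | always | $\sigma$ |
| $p_{\ell,i}$ to $p_{\ell',i}$ | $\mathrm{col}(\ell,\ell')=\mathsf H$ | $\rho$ |
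| $x_\ell$ to $p_{\ell',1}$ | $\mathrm{col}(\ell,\ell')=\mathsf T$ | $1$ |
| $x_\ell$ to $p_{\ell,2}$ | always | $1$ |
| $f_{\ell,i}$ to $p_{\ell',i}$ | $\mathrm{col}(\ell,\ell')=\mathsf F$ | $1/\sigma$ |
| $f_{\ell,i}$ to $p_{\ell,i}$ | always | $r$ |

Let $d$ be the minimum of $Ar$ and the shortest-path distance. This is a metric, and it does not depend on the pointers.

**The data set.** Now fix the pointers. For a color $\mathsf c$, let $\Lambda_{\mathsf c}$ be the set of leaves whose path from the root follows the pointer at every node not colored $\mathsf c$. This set can be computed without the pointers of color $\mathsf c$. It contains $\ell^*$, and each of its other members $\ell$ has $\mathrm{col}(\ell,\ell^*)=\mathsf c$. The data set $X$ is held by three machines.

- Machine $\mathsf T$ holds $x_\ell$ for $\ell\in\Lambda_{\mathsf T}$.
- Machine $\mathsf F$ holds $f_{\ell,i}$ for $\ell\in\Lambda_{\mathsf F}$ and all $i$.
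- Machine $\mathsf H$ holds $p_{\ell,i}$ for $\ell\in\Lambda_{\mathsf H}$ and all $i$, together with all core points.

The data set has $N=q^{R+1}+2kq^R$ points that are not core points. We let $M$ be the smallest integer greater than both $2k+Nr/\sigma$ and $\beta N/(1-\beta)$. Then $n=kM+N=\Theta(q^{R+1})$ and $|V|=O(n^3)$.

Set $c_i=p_{\ell^*,i}$. Let $C_i$ contain the core points, hubs and far points of $X$ on side $i$. Add $x_{\ell^*}$ to $C_2$, and add all other test points of $X$ to $C_1$. We show below that this is the optimal clustering.

### 3.2 Lower Bound Analysis

**Theorem 3.1.** *Fix $k\ge2$, $R\ge1$, $\beta,\gamma\in(0,1)$ and $1<\alpha<\alpha^*(\gamma)$. For infinitely many $n$ there is a metric space of size $O(n^3)$ with the following property. If an $R$-round algorithm on three machines has cost $Q$ and list size $L$, and succeeds with probability at least $2/3$ on every $n$-point $(\alpha,\gamma,\beta)$-instance in this space, then*

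$$Q+L=\Omega\big(n^{1/(R+1)}\big).$$

The proof rests on three lemmas. The first rules out short paths between hubs, including hubs outside $X$.

**Lemma 3.2.** *Consider distinct hubs $p_{\ell,i}$ and $p_{\ell',j}$ of $V$.*

*(a) Their distance is at least $\rho$. If $i=j$, it is at least $2\sigma$ unless $\mathrm{col}(\ell,\ell')=\mathsf H$.*

*(b) If $\{i,j\}=\{1,2\}$, their distance is at least $2$. It is at least $2+\rho$ unless $\mathrm{col}(\ell,\ell')=\mathsf T$, and at least $2+2\sigma$ unless $\mathrm{col}(\ell,\ell')\in\{\mathsf T,\mathsf H\}$.*

*Proof.* All the bounds are below $Ar$, so it suffices to consider simple paths. Every edge has a hub as an endpoint. A path between hubs therefore splits into hops between consecutive hubs, which are of three kinds.

- A *direct* hop is an edge of length $\rho$. It stays on one side, and its two leaves have color $\mathsf H$.
- A *crossing* hop joins sides $1$ and $2$ through a test point. It has length $2\ge2\sigma$, and its two leaves have color $\mathsf T$.
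- Any other hop consists of two edges, stays on one side, and has length at least $2\sigma$.

Every hop has length at least $\rho$. Since $2\rho\ge2\sigma$, a collection of hops of total length less than $2\sigma$ is either empty or a single direct hop. This proves (a).

A path in (b) contains a crossing hop. If the path is shorter than $2+\rho$, it contains nothing else, and so $\mathrm{col}(\ell,\ell')=\mathsf T$. If it is shorter than $2+2\sigma$, it may also contain one direct hop. In that case the intermediate leaf splits from $\ell$ and from $\ell'$ at levels colored $\mathsf T$ and $\mathsf H$, in some order. These levels are different, so $\ell$ and $\ell'$ split at the one closer to the root. ∎

**Lemma 3.3.** *For $v\in C_i$ and $j\ne i$ we have $d(v,c_j)\ge A\,d(v,c_i)$. Moreover, $r_i=d(f_{\ell^*,i},c_i)=r$, and every hub of $X$ other than $c_i$ is at distance more than $r$ from $f_{\ell^*,i}$.*

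*Proof.* The first claim is trivial for $v=c_i$. Every other $v\in C_i$ is joined to $c_i$ by an edge, whose length is given in the middle column below and is at most $r$. If $\{i,j\}\neq\{1,2\}$, no path joins $v$ to $c_j$, so $d(v,c_j)=Ar$. If $\{i,j\}=\{1,2\}$, we claim the bounds in the last column.

| Point $v$ | Edge to $c_i$ | Lower bound on $d(v,c_j)$ |
|---|---|---|
| core point | $\sigma$ | $\sigma+2$ |
| $p_{\ell,i}$ with $\ell\ne\ell^*$ | $\rho$ | $\rho+2$ |
| $f_{\ell,i}$ with $\ell\ne\ell^*$ | $1/\sigma$ | $1/\sigma+2$ |
| test point | $1$ | $1+2\sigma=A$ |
| $f_{\ell^*,i}$ | $r$ | $1/\sigma+2+2\sigma=Ar$ |

In the first and third rows, a path from $v$ starts with an edge to a hub of side $i$, and Lemma 3.2(b) adds $2$. The second row is Lemma 3.2(b) with $\mathrm{col}(\ell,\ell^*)=\mathsf H$. In these three rows the edge length $a$ is at most $1/\sigma$, so $a+2\ge(1+2\sigma)a=Aa$.

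For the fourth row, a path from a test point to $c_j$ starts with an edge of length $1$. If this edge leads to side $i$, the rest of the path has length at least $2\ge2\sigma$. Suppose it leads to a hub $p_{\ell',j}$. If $v=x_{\ell^*}$ and $j=1$, then $\mathrm{col}(\ell',\ell^*)=\mathsf T$ by the definition of the edges. If $v=x_\ell$ with $\ell\ne\ell^*$ and $j=2$, then $\ell'=\ell$, so again $\mathrm{col}(\ell',\ell^*)=\mathsf T$. In both cases Lemma 3.2(a) adds $2\sigma$.

For the last row, the first edge has length at least $1/\sigma$. It leads to a hub $p_{\ell',i}$ with $\ell'=\ell^*$ or $\mathrm{col}(\ell',\ell^*)=\mathsf F$, and Lemma 3.2(b) adds $2+2\sigma$.

Finally, consider a path from $f_{\ell^*,i}$ to a hub of $X$. Either it starts with the edge of length $r$ to $c_i$, or it starts with an edge to a hub outside $X$. In the second case its length is at least $1/\sigma+\rho>r$. The remaining claims follow. ∎

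**Lemma 3.4.** *The set $\{c_1,\dots,c_k\}$ is the unique optimal set of centers, and $X$ is an $(\alpha,\gamma,\beta)$-instance for every $1<\alpha<A$.*

*Proof.* The centers $c_1,\dots,c_k$ have cost at most $kM\sigma+Nr$. Let $Z\subseteq X$ be any other set of $k$ centers.

Suppose $Z$ contains no hub of some side. Each core point of that side outside $Z$ pays at least $2\sigma$, and each other core point outside $Z$ pays at least $\sigma$. The cost is at least $(k+1)M\sigma-2k\sigma$. By the choice of $M$, this exceeds $kM\sigma+Nr$.

Otherwise $Z$ consists of one hub from each side. Then core points pay at least $\sigma$, unchosen hubs at least $\rho$, test points at least $1$, and far points at least $1/\sigma$. By Lemma 3.3, each $f_{\ell^*,i}$ pays at least $r$, and it pays strictly more if $c_i\notin Z$. Comparing with the middle column of the table shows that $Z$ is strictly more expensive than $\{c_1,\dots,c_k\}$.

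Lemma 3.3 now shows that the optimal clusters are $C_1,\dots,C_k$, and that they satisfy $\alpha$-center proximity. By (1), the $M$ core points of $C_i$ lie within $\sigma\le\gamma r_i$ of $c_i$. We have $M\ge\beta(M+N)$, and $M+N$ is at least as large as both $|C_i|$ and $n/k$. This gives the other two conditions. ∎

*Proof of Theorem 3.1.* We use the clustering algorithm to solve tree pointer jumping with $h=3R+1$. By Lemma 3.4, every setting of the pointers gives a valid instance.

If level $j$ has color $\mathsf c$, then player $j$ sees all pointers of the other two colors, and so knows the input of machine $\mathsf c$. Players $1,2,3$ post the first-round messages of the three machines. Players $4,5,6$ post the second-round messages, and so on up to player $3R$.

Level $3R+1$ has color $\mathsf T$, so player $3R+1$ can determine which test points lie in each output set. This player posts one bit per set. If the set contains exactly one test point $x_\ell$, the posted bit is that of leaf $\ell$. Otherwise it is $0$.

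The last player sees all pointers, and therefore knows $\ell^*$ and all the output sets. If the algorithm succeeds, one of these sets is $C_2$, whose only test point is $x_{\ell^*}$. The player announces the bit posted for that set.

This protocol is correct with probability at least $2/3$, and it uses $O(Q+L)$ bits. Theorem 2.5 gives $Q+L=\Omega(q)=\Omega(n^{1/(R+1)})$. ∎

## 4 Matching Algorithms

We now show that the threshold in Theorem 3.1 cannot be raised, and that for $\alpha>2$ its exponent has the right order.

**Theorem 4.1.** *Fix $k$, $\beta,\gamma,\delta\in(0,1)$ and $\alpha>\alpha^*(\gamma)$. There is a two-round algorithm with cost $O(mb)$ and list size $O(1)$ that succeeds with probability at least $1-\delta$ on every $(\alpha,\gamma,\beta)$-instance. If $\alpha>3$, then one round suffices and center density is not needed.*

**Theorem 4.2.** *Fix $k$, $\beta,\delta,\epsilon\in(0,1)$ and $\alpha>2$. There is an algorithm with at most $3(k+1)/\epsilon+4$ rounds, cost $O(mn^\epsilon b^2)$ and list size $O(1)$ that succeeds with probability at least $1-\delta$ on every instance with $\alpha$-center proximity and clusters of size at least $\beta n/k$.*

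### 4.1 Two Rounds above the Threshold

Let $\eta>0$ be a sufficiently small constant, depending on $\alpha$ and $\gamma$. For $S\subseteq X$, the *$S$-type* of a point $x$ is the vector of integers

$$\Big\lfloor \tfrac1\eta\min\Big\{\tfrac{d(x,u)}{d(u,v)},\ \kappa^2\Big\}\Big\rfloor,\qquad u,v\in S,\ u\ne v.$$

There are at most $(1+\kappa^2/\eta)^{|S|^2}$ possible types.

**Algorithm 1**

1. Draw a uniform sample $S_1$ of $\lceil\beta^{-2}k\ln(k/\delta)\rceil$ points from $X$.
2. If $\alpha>3$, let $S_2=S_1$. Otherwise, each machine posts one point of each $S_1$-type that it holds, and $S_2$ consists of $S_1$ together with the first posted point of each type.
3. For every set of possible $S_2$-types, output the points whose type is in that set.

The cost and the list size are as claimed. Call two points *$S$-twins* if they have the same $S$-type but lie in different clusters. The algorithm succeeds if there are no $S_2$-twins.

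With probability at least $1-\delta$, the sample contains a point $s_i\in C_i$ for every $i$, and for $\alpha\le3$ we may also require

$$\nu_i:=d(s_i,c_i)\le\gamma r_i .$$

To see this, note that for $\alpha\le3$ we have $\gamma<g(\alpha)\le(\alpha-1)/\kappa$. By Proposition 2.3, all points of $X$ within $\gamma r_i$ of $c_i$ then belong to $C_i$, and there are at least $\beta^2n/k$ of them. We assume from now on that such points $s_i$ exist.

Fix two clusters $C_i,C_j$ and a set $S\supseteq S_1$. Write $D=d(c_i,c_j)$ and $e=\eta\kappa D$. If $x,y\in C_i\cup C_j$ have the same $S$-type, then

$$|d(x,u)-d(y,u)|\le e\quad\text{for all }u\in S\cap(C_i\cup C_j). \tag{2}$$

Indeed, take $v\in S$ from whichever of the two clusters does not contain $u$. By Proposition 2.3, the coordinate $(u,v)$ is not truncated, and $d(u,v)\le\kappa D$. Below, the constants in $O(\eta)$ depend only on $\alpha$ and $\gamma$.

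**Lemma 4.3.** *Let $x\in C_i$ and $y\in C_j$ be $S$-twins. Put $a=d(x,c_i)$, $a'=d(y,c_j)$ and $w=a+a'$. Then every $u\in S\cap C_i$ satisfies*

$$d(u,c_j)\le d(u,c_i)+w+e,\qquad d(u,c_i)\le\frac{w+e}{\alpha-1}, \tag{3}$$

$$\alpha a'\le d(y,c_i)\le a+2d(u,c_i)+e. \tag{4}$$

*Moreover, $w>0$, $e=O(\eta)w$, and*

$$(\alpha-1)w\le2(\nu_i+\nu_j)+2e. \tag{5}$$

*Proof.* By (2), $d(u,y)\le d(u,c_i)+a+e$. Adding $a'$ gives the first part of (3), and center proximity for $u$ gives the second. Adding $d(u,c_i)$ instead, and using center proximity for $y$, gives (4). To obtain (5), add (4) for $u=s_i$ to its mirror image for $s_j$.

Finally, (3) gives $D\le d(u,c_i)+d(u,c_j)\le\kappa(w+e)$. Hence $0<e\le\eta\kappa^2(w+e)$. For $\eta\kappa^2\le1/2$ this implies $0<e\le2\eta\kappa^2w$. ∎

The next lemma shows that a farthest point of a cluster is not confused with a point of another cluster, even after the first round.

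**Lemma 4.4.** *Suppose $\alpha\le3$ and $\gamma<g(\alpha)$. A point $f\in C_i$ with $d(f,c_i)=r_i$ has no $S_1$-twin.*

*Proof.* Suppose $y\in C_j$ is a twin of $f$. Apply Lemma 4.3 with $a=r_i$, and let $E=d(y,c_i)$. By (4),

$$\alpha a'\le E\le(1+2\gamma)r_i+e.$$

Together with $e=O(\eta)w$ this gives $w=O(r_i)$. Hence $r_i>0$ and $e=O(\eta)r_i$. Also $D\le E+a'\le(\alpha+1)E/\alpha$, so Proposition 2.3 gives $\nu_j\le\gamma r_j\le\gamma\kappa E/\alpha$. The mirror image of (4) now yields

$$\alpha r_i\le a'+2\nu_j+e\le(1+2\gamma\kappa)E/\alpha+e.$$

It follows that $\alpha^2\le(1+2\gamma)(1+2\gamma\kappa)+O(\eta)$. On the other hand, $\gamma<g(\alpha)$ implies

$$(1+2\gamma)(1+2\gamma\kappa)<\frac{(\alpha^3+1)^2-(\alpha^2-\alpha)^2}{(\alpha^2+1)^2}<\frac{(\alpha^3+\alpha)^2}{(\alpha^2+1)^2}=\alpha^2.$$

This is a contradiction for small $\eta$. ∎

*Proof of Theorem 4.1.* Suppose $x\in C_i$ and $y\in C_j$ are $S_2$-twins, and apply Lemma 4.3 to them. From (3), its mirror image and (5), we get $(\alpha-1)^2\le4+O(\eta)$. This is impossible for $\alpha>3$ and small $\eta$.

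Now let $\alpha\le3$, so that $\gamma<g(\alpha)$. By symmetry assume $\nu_i\ge\nu_j$. Then (5) gives

$$0<w\le\Big(\frac4{\alpha-1}+O(\eta)\Big)\nu_i.$$

Let $f\in C_i$ satisfy $d(f,c_i)=r_i$, and let $u\in S_2$ have the same $S_1$-type as $f$. By Lemma 4.4, $u\in C_i$. Applying (2) with $S_1$ gives $d(f,s_i)\le d(u,c_i)+\nu_i+e$. We now apply (3) to both $u$ and $s_i$:

$$\begin{aligned}\alpha r_i\le d(f,c_j)&\le d(f,s_i)+d(s_i,c_j)\\ &\le\frac{w+e}{\alpha-1}+w+2\nu_i+2e\\ &\le\Big(\frac{4\alpha}{(\alpha-1)^2}+2+O(\eta)\Big)\nu_i=\Big(\frac{\alpha}{g(\alpha)}+O(\eta)\Big)\nu_i.\end{aligned}$$

Since $0<\nu_i\le\gamma r_i$, we obtain $1\le\gamma/g(\alpha)+O(\eta)$. This is false for small $\eta$, so there are no $S_2$-twins. ∎

### 4.2 More Rounds below the Threshold

*Proof of Theorem 4.2.* The algorithm makes a constant number of guesses, each with a constant number of options. It runs all sequences of guesses in parallel, and each run contributes its $k$ label classes to the list. A run is abandoned if one of its steps cannot be carried out. We describe the run in which all guesses are correct.

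*Initialization.* Draw a sample of constant size that meets every cluster with probability at least $1-\delta/2$. Guess sampled points $s_i\in C_i$. Let $\phi_i=d(s_i,X\setminus C_i)$ and $\Delta_i=\min_{j\ne i}d(s_i,s_j)$. By Proposition 2.3, $\Delta_i/\kappa^2\le\phi_i\le\Delta_i$. Hence for some integer $1\le l\le1+\log_{\alpha-1}\kappa^2$, the number $\lambda_i=\Delta_i(\alpha-1)^{-l}$ lies in $[\phi_i/(\alpha-1),\phi_i)$. Guess this integer, and let $K_i$ be the set of points of $X$ within $\lambda_i$ of $s_i$. By Proposition 2.2,

$$c_i\in K_i\subseteq C_i. \tag{6}$$

We maintain (6) along with a set $U$ of unlabeled points, which is initially $X$. Each machine knows which of its points lie in each of these sets.

*A stage.* While $U$ is nonempty, we perform the following three rounds.

1. Draw $t=\Theta(n^\epsilon b)$ uniform points from each of $U,K_1,\dots,K_k$.
2. For each sampled point $x$, each machine posts its nearest point in $\bigcup_iK_i$, if it has one, together with the index $i$. The nearest posted point is no farther from $x$ than the center of $x$ is. By Proposition 2.2 and (6), its index identifies the cluster of $x$.
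3. For each $i$, each machine searches $V^k$ for a tuple that assigns every sampled point to its cluster, and whose $i$th entry is one of the machine's own points of $K_i$. It posts such a tuple if there is one. Let $z^{(i)}$ be the first tuple posted for $i$.

In the third round the machine holding $c_i$ always finds a tuple, because the true centers qualify.

A fixed tuple that fails to assign more than an $n^{-\epsilon}/k$ fraction of a set correctly passes the sample from that set with probability at most $\exp(-tn^{-\epsilon}/k)$. There are at most $2^{kb}$ tuples. So, with arbitrarily small constant failure probability, the following holds for each of $U,K_1,\dots,K_k$: all but an $n^{-\epsilon}$ fraction of its points are assigned correctly by all $k$ tuples. We now guess which of two cases occurs.

*Case 1: for some $j$, some tuple fails to assign $c_j$ to $j$.* We guess $j$, and keep in $K_j$ only the points that some tuple fails to assign to $j$. This preserves (6), and shrinks $K_j$ by a factor of at least $n^\epsilon$.

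*Case 2: every tuple assigns every $c_j$ to $j$.* Whenever $z^{(i)}$ assigns a point $x\in U$ to $i$, we give $x$ the label $i$ and remove it from $U$. This shrinks $U$ by a factor of at least $n^\epsilon$. To see that the label is correct, let $p\in C_i$ be the $i$th entry of $z^{(i)}$, and suppose $x\in C_j$ with $j\ne i$. Proposition 2.2 for the tuple $z^{(i)}$ and the points $x,c_j$ gives $d(x,c_j)>d(x,p)$. The same proposition for the true centers and the points $x,p$ gives $d(x,p)>d(x,c_j)$, a contradiction.

Since $K_j$ is never empty, it shrinks at most $1/\epsilon$ times. The set $U$ is empty once it has shrunk more than $1/\epsilon$ times. Therefore every point is correctly labeled within $(k+1)/\epsilon+1$ stages, and we stop all runs at that time. Each stage of each run costs $O(mtb)$ bits. A union bound over the stages of the correct run completes the proof. ∎

## 5 Discussion

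For fixed $k$ and large clusters, $\alpha^*(\gamma)$ is the exact threshold for listing the optimal clusters under center proximity and center density in a constant number of rounds, with $n^{o(1)}$ communication and list size. Two rounds reach the threshold, and no fixed number of additional rounds lowers it. We have not settled the boundary case $\alpha=\alpha^*(\gamma)$.

Several other questions remain. We do not know whether the threshold can be reached with cost and list size polynomial in $k$, or what the right trade-off between rounds and cost is when $\alpha\le2$. Our hard instances use a general metric and decoys that are almost as good as the true centers. The threshold may therefore be lower for Euclidean data, or for algorithms that use perturbation resilience beyond center proximity.
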